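# From L1-PCA Back to ICA: The Higher-Order Cumulants of Log-Concave Data Are Approximately Those of a Bounded Sum of ICA Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—L1-norm principal component analysis (L1-PCA) is known to be linked to independent component analysis (ICA) when the data follow the ICA model. We prove a converse that assumes no independence. Let the data be whitened and log-concave or, more generally, satisfy a Poincaré inequality with a bounded constant. For every fixed order $k$ and accuracy $\varepsilon$, their cumulants of orders $3$ to $k$ agree within $\varepsilon$, in all directions, with those of a sum of $L$ independent ICA models with orthogonal mixing. The number $L$ does not depend on the dimension. On a ball of fixed radius, at most $9\varepsilon^{-6}$ orthonormal bases suffice to approximate the whole cumulant generating function. Consequently, the L1-PCA criterion of such data is uniformly close to a polynomial contrast of a true ICA model with linearly many sources. For fixed parameters, the bases can be computed from polynomially many samples in randomized polynomial time. The main tool is a matrix energy identity for tensor deflation. The approximation concerns cumulants and projection indices, not the joint distribution of the data.

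**Index Terms**—Independent component analysis, L1-norm principal component analysis, projection pursuit, log-concave distributions, cumulants, tensor decomposition

## 1 Introduction

Projection pursuit searches for directions along which multivariate data depart from Gaussianity. Among its many forms, *independent component analysis (ICA)* has a particularly complete theory, because it rests on a generative model [2]. *L1-norm principal component analysis (L1-PCA)* is defined by a criterion alone [3], [4]. Martín-Clemente and Zarzoso [1] connected the two. They showed that, under the ICA model and after whitening, the sources are stationary points of the L1 criterion, and they gave conditions for these points to be local maxima or minima. They also called for a description of the rest of the criterion and for new interpretations of the link.

Both techniques are routinely applied to data that have no independent components. The uniform distribution on a generic convex body is one example. It is then unclear whether the criterion has any structure, or whether anything plays the role of the sources.

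This work shows that ICA structure is present, in an approximate sense, in every log-concave distribution. In any dimension $N$, a *bounded number of orthonormal bases* accounts for the higher-order cumulants in all directions at once (Theorems 2 and 3). Placing independent sources on these bases gives a true ICA model, and a polynomial contrast of that model reproduces the whole L1-PCA criterion of the data (Theorem 4). The bases can be computed in polynomial time for fixed accuracy (Theorem 5).

Two limits should be stated at the outset. First, the ICA model has the covariance of the data plus Gaussian noise, to which higher-order cumulants are blind. We do not claim that it is close to the data in distribution. Second, the constants and the exponent of the running time are large, so the results are theoretical.

Section 2 sets out the assumptions and reviews earlier work. Section 3 develops the representation and its consequences. Section 4 gives examples that delimit it, and Section 5 concludes. Most proofs are in the Appendix.

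Vectors and matrices are boldface, tensors are calligraphic, $(\cdot)^\dagger$ is the transpose and $\mathrm E\{\cdot\}$ is the expectation. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Running times count real arithmetic operations, with eigendecompositions taken as exact.

## 2 Problem Formulation and Assumptions

### 2.1 L1-PCA

For a whitened vector $\mathbf z\in\mathbb R^N$, L1-PCA maximizes

$$\mathrm E\{|\mathbf w^\dagger\mathbf z|\},\qquad \|\mathbf w\|=1. \tag{1}$$

Minimization is also of interest in ICA [1]. From $T$ samples, the empirical maximum can be computed exactly in time $\mathcal O(T^N)$ [4]. Semidefinite programming approximates it within a factor $\sqrt{2/\pi}$ [5], and doing better on worst-case data is NP-hard [6].

### 2.2 ICA and Cumulant Tensors

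Let $\Lambda(\mathbf t)=\log\mathrm E\{e^{\mathbf t^\dagger\mathbf z}\}$, and let $\mathcal C_j$ be the cumulant tensor of order $j$. In the whitened ICA model, $\mathbf z=\mathbf Q\mathbf s$, where $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_N]$ is orthogonal and the sources $s_i$ are independent. Then

$$\mathcal C_j=\sum_{i=1}^N\mathrm{cum}_j(s_i)\,\mathbf q_i^{\otimes j},\qquad \Lambda(\mathbf t)=\sum_{i=1}^N\Lambda_{s_i}(\mathbf q_i^\dagger\mathbf t). \tag{2}$$

For a symmetric tensor $\mathcal T$ of order $j$, put $\mathcal T[\mathbf w]=\mathcal T(\mathbf w,\dots,\mathbf w)$ and define

$$\|\mathcal T\|=\max_{\|\mathbf w\|=1}|\mathcal T[\mathbf w]|,\qquad \|\mathcal T\|_u=\max_{\|\mathbf w\|=1}\|\mathcal T(\mathbf w,\cdot,\dots,\cdot)\|_F. \tag{3}$$

By Banach's theorem [7], $|\mathcal T(\mathbf w_1,\dots,\mathbf w_j)|\le\|\mathcal T\|$ for all unit vectors $\mathbf w_1,\dots,\mathbf w_j$. If $\mathbf U$ is the $N\times N^{j-1}$ unfolding of $\mathcal T$, we write $\boldsymbol\Gamma(\mathcal T)=\mathbf U\mathbf U^\dagger$. Thus $\|\mathcal T\|\le\|\mathcal T\|_u=\|\boldsymbol\Gamma(\mathcal T)\|^{1/2}$.

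### 2.3 Data Model

We replace independence by the following hypotheses, where $\beta\ge1$ is a constant.

- A1) $\mathbf z$ has zero mean, identity covariance and finite moments of all orders.
- A2) $\|\mathcal C_j\|_u\le(j-1)!\,\beta^{j-1}$ for all $j\ge3$.

**Lemma 1.** *A whitened vector $\mathbf z$ satisfies A1–A2 in each of the following cases.*

1. *It obeys the Poincaré inequality $\mathrm{Var}\,f(\mathbf z)\le\beta^2\,\mathrm E\{\|\nabla f(\mathbf z)\|^2\}$ for all smooth square-integrable $f$.*
2. *It has a log-concave density. Here $\beta$ is a universal constant.*
3. *It equals $\mathbf A\mathbf s$ plus independent Gaussian noise, with $\|\mathbf A\|\le1$ and any number of independent sources satisfying $|\mathrm{cum}_j(s_i)|\le(j-1)!\,\beta^{j-1}$ for $j\ge3$.*

The proof is in Appendix A. The lemma is not new. Case 2 rests on the recent proof of the Kannan–Lovász–Simonovits conjecture [8, Theorem 1.1], which states that whitened log-concave vectors obey a Poincaré inequality with a universal constant. That work builds on a criterion of Song and Zhang, and it also proves A2 directly. We use it nowhere else.

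### 2.4 Gaps in the Theory Outside the ICA Model

Under mild conditions, *most* projections of high-dimensional data are nearly Gaussian [9]. For log-concave data this is Klartag's central limit theorem [10], with sharp or nearly sharp rates in [11], [12]. These results leave out the exceptional directions, which are the ones that projection pursuit seeks. Bounds for every direction are known under symmetry assumptions [13], [14], but they only compare a projection with a Gaussian. Bakshi et al. [15] split directions into sparse and dense parts, for distributions that are nearly independent in some basis.

On the tensor side, greedy approximation gives $\|\mathcal T\|_F^2/\varepsilon^2$ rank-one terms with error $\varepsilon$ [16]. This argument says nothing about the geometry of the terms. Its polynomial-time version has error $\varepsilon\|\mathcal T\|_F$, which is uninformative when $\|\mathcal T\|_F$ is of order $\sqrt N$, as it typically is here. Deflation recovers the true components of exact or slightly perturbed orthogonal models [17], [18].

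To our knowledge, no representation of the form (2) with a dimension-free number of bases was known for general log-concave data.

## 3 ICA Representation of Dependent Data

### 3.1 An Energy Identity for Deflation

Let $\mathcal R$ be symmetric of order $j\ge3$ and let $\mathbf v$ be a unit vector. Write

$$\mathcal R(\mathbf v,\dots,\mathbf v,\cdot)=\lambda\mathbf v+\mathbf r,\qquad\lambda=\mathcal R[\mathbf v].$$

The unfolding of $\mathcal R-c\,\mathbf v^{\otimes j}$ is $\mathbf U-c\,\mathbf v(\mathbf v^{\otimes(j-1)})^\dagger$, and $\mathbf U\mathbf v^{\otimes(j-1)}=\lambda\mathbf v+\mathbf r$. Therefore

$$\boldsymbol\Gamma(\mathcal R-c\,\mathbf v^{\otimes j})=\boldsymbol\Gamma(\mathcal R)-(2c\lambda-c^2)\,\mathbf v\mathbf v^\dagger-c\,(\mathbf r\mathbf v^\dagger+\mathbf v\mathbf r^\dagger). \tag{4}$$

The trace of (4) is the usual energy identity for greedy approximation [16]. The additional observation is that $\mathbf r=\mathbf 0$ at a stationary point of $\mathcal R[\cdot]$ on the sphere. Deflation at such a point lowers the energy *in the semidefinite order*, so no direction can be used too often.

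**Lemma 2.** *Let $\mathcal T$ be symmetric of order $j\ge3$ with $\|\mathcal T\|_u\le B$, and let $\varepsilon>0$. There are $M\le(B/\varepsilon)^2N$ unit vectors $\mathbf v_m$ and coefficients $c_m=\pm\varepsilon$ such that*

$$\Big\|\mathcal T-\sum_{m=1}^Mc_m\mathbf v_m^{\otimes j}\Big\|\le\varepsilon,\qquad\sum_{m=1}^M\mathbf v_m\mathbf v_m^\dagger\preceq(B/\varepsilon)^2\,\mathbf I. \tag{5}$$

*Proof.* Start from $\mathcal R=\mathcal T$. While $\|\mathcal R\|>\varepsilon$, take a unit maximizer $\mathbf v$ of $|\mathcal R[\mathbf v]|$ and subtract $c\,\mathbf v^{\otimes j}$ with $c=\varepsilon\,\mathrm{sign}(\lambda)$. The Lagrange condition gives $\mathbf r=\mathbf 0$, and $2c\lambda-c^2\ge\varepsilon^2$. By (4), at every stage

$$\boldsymbol\Gamma(\mathcal R)+\varepsilon^2\sum_m\mathbf v_m\mathbf v_m^\dagger\preceq\boldsymbol\Gamma(\mathcal T)\preceq B^2\mathbf I.$$

Since $\boldsymbol\Gamma(\mathcal R)\succeq\mathbf 0$, this gives the second bound in (5). Taking the trace bounds the number of steps. ∎

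### 3.2 From Frames to Orthonormal Bases

The second bound in (5) lets us sort the vectors into a few groups and orthonormalize each group.

**Lemma 3.** *Let unit vectors $\mathbf v_1,\dots,\mathbf v_M$ satisfy $\sum_m\mathbf v_m\mathbf v_m^\dagger\preceq F\mathbf I$ with $F\ge1$, and let $0<\delta\le1/(3\sqrt F)$. One can find vectors $\mathbf q_1,\dots,\mathbf q_M$ that split into at most $3F/\delta^2$ orthonormal systems and satisfy*

$$\|\mathbf q_m-\mathbf v_m\|\le5\delta,\qquad\sum_m\mathbf q_m\mathbf q_m^\dagger\preceq3F\,\mathbf I. \tag{6}$$

*The time needed is polynomial in $N$, $F$ and $1/\delta$.*

The proof is in Appendix B. The statement resembles the paving consequences of the Kadison–Singer theorem [19]. We only need closeness vector by vector, so an elementary partition argument in the style of Lovász [20] is enough.

**Theorem 1.** *Let $\mathcal T$ be symmetric of order $j\ge3$ with $\|\mathcal T\|_u\le B$, and let $\varepsilon>0$. There are $L\le1200\,j^2(B/\varepsilon)^6$ orthonormal bases $\{\mathbf q_{l,i}\}_{i=1}^N$ and coefficients $c_{l,i}\in\{0,\pm\varepsilon\}$ such that*

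$$\Big\|\mathcal T-\sum_{l=1}^L\sum_{i=1}^Nc_{l,i}\,\mathbf q_{l,i}^{\otimes j}\Big\|\le2\varepsilon. \tag{7}$$

*At most $(B/\varepsilon)^2N$ coefficients are nonzero.*

*Proof.* If $B\le\varepsilon$, take $L=0$. Otherwise apply Lemma 2, and then Lemma 3 with $F=(B/\varepsilon)^2$ and $\delta=1/(20jF)$. For $|a|,|b|\le1$ and $j\ge3$,

$$|a^j-b^j|\le j\,|a-b|\,(a^2+b^2). \tag{8}$$

By (5), (6) and (8), every unit $\mathbf w$ satisfies

$$\sum_m\big|(\mathbf v_m^\dagger\mathbf w)^j-(\mathbf q_m^\dagger\mathbf w)^j\big|\le5j\delta\,(F+3F)=1.$$

Replacing $\mathbf v_m$ by $\mathbf q_m$ therefore adds at most $\varepsilon$ to the error. There are at most $3F/\delta^2=1200j^2F^3$ systems. Complete each to a basis, with zero coefficients on the added vectors. ∎

### 3.3 The Representation Theorems

Theorem 1 can be applied to all orders at once.

**Theorem 2.** *Assume A1–A2, and let $\rho=1/(2\beta)$ and $0<\varepsilon\le1$. There are $L\le9\,\varepsilon^{-6}$ orthonormal bases and monomials $\psi_{l,i}$ of degree at least three such that*

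$$\Big|\Lambda(\mathbf t)-\frac{\|\mathbf t\|^2}{2}-\sum_{l=1}^L\sum_{i=1}^N\psi_{l,i}(\mathbf q_{l,i}^\dagger\mathbf t)\Big|\le\varepsilon\qquad\text{for all }\|\mathbf t\|\le\rho. \tag{9}$$

*Each $\psi_{l,i}$ is bounded by $\varepsilon$ on $[-\rho,\rho]$, and at most $N/\varepsilon^2$ of them are nonzero.*

The proof is in Appendix C. Equation (9) has the additive form (2), with $L$ bases in place of one. The functions $\psi_{l,i}$ need not be cumulant generating functions. True sources can nevertheless be supplied up to any fixed order.

We call a *$(k,\varepsilon)$-representation* of $\mathbf z$ a list of orthonormal bases $\mathbf Q_1,\dots,\mathbf Q_L$, orders $j_l\in\{3,\dots,k\}$ and coefficients $|c_{l,i}|\le\varepsilon$ such that

$$\Big\|\mathcal C_j-\sum_{l:\,j_l=j}\ \sum_{i=1}^Nc_{l,i}\,\mathbf q_{l,i}^{\otimes j}\Big\|\le\varepsilon,\qquad3\le j\le k. \tag{10}$$

**Theorem 3.** *Assume A1–A2, and fix $k\ge3$ and $0<\varepsilon\le1$. There are $L\ge1$ and $\tau\ge1$, depending only on $(\beta,k,\varepsilon)$, with the following properties.*

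1. *The vector $\mathbf z$ has a $(k,\varepsilon)$-representation with $L$ bases.*
2. *There are $LN$ mutually independent sources, of zero mean and unit variance and each taking at most $k+1$ values, such that*

$$\mathbf x=\tau\,(\mathbf Q_1\mathbf s_1+\dots+\mathbf Q_L\mathbf s_L) \tag{11}$$

*satisfies, for $3\le j\le k$ and all unit vectors $\mathbf w_1,\dots,\mathbf w_j$,*

$$\big|\mathrm{cum}(\mathbf w_1^\dagger\mathbf x,\dots,\mathbf w_j^\dagger\mathbf x)-\mathrm{cum}(\mathbf w_1^\dagger\mathbf z,\dots,\mathbf w_j^\dagger\mathbf z)\big|\le\varepsilon. \tag{12}$$

The proof is in Appendix D. Each term $\mathbf Q_l\mathbf s_l$ is a whitened ICA model of the kind studied in [1].

The covariance of $\mathbf x$ is $(1+\sigma^2)\mathbf I$, where $\sigma^2=L\tau^2-1$. This is the covariance of $\mathbf z$ plus white Gaussian noise of variance $\sigma^2$. The error in (12) is measured on the scale of $\mathbf z$, with no normalization by $\sigma$, so the noise does not hide any cumulant of the data.

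### 3.4 Link with L1-PCA

The representation carries over to non-polynomial criteria.

**Theorem 4.** *Fix $\beta$, $K\ge1$, $\eta>0$ and a continuous function $f:\mathbb R^K\to\mathbb R$ of at most polynomial growth. There are $k$, $\varepsilon$ and a polynomial $G$, depending only on these, with the following property. For every $N$ and every $\mathbf z$ satisfying A1–A2, the ICA vector $\mathbf x$ of Theorem 3 obeys*

$$\big|\mathrm E\{f(\mathbf W^\dagger\mathbf z)\}-\mathrm E\{G(\mathbf W^\dagger\mathbf x)\}\big|\le\eta \tag{13}$$

*for all $N\times K$ matrices $\mathbf W$ with orthonormal columns.*

The proof is in Appendix E. Taking $f(\mathbf y)=\|\mathbf y\|_1$ gives the converse of the link in [1]. For whitened log-concave data, the L1-PCA criterion with a fixed number of components is uniformly close to a contrast function of an ICA model.

In the ICA model, projections that share no source are independent. An approximate form of this rule holds for $\mathbf z$ itself, without added noise.

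**Corollary 1.** *Fix $\beta$ and $\eta>0$. There are $k$ and $\varepsilon$ such that the following holds under A1–A2 for every $(k,\varepsilon)$-representation with $L\ge1$ bases. Put $\theta=\min\{\varepsilon,1/(2L)\}$, and let $\mathbf a,\mathbf b$ be unit vectors with*

$$|\mathbf a^\dagger\mathbf b|\le\theta,\qquad\min\{|\mathbf q_{l,i}^\dagger\mathbf a|,\,|\mathbf q_{l,i}^\dagger\mathbf b|\}\le\theta\quad\text{for all }l,i. \tag{14}$$

*Then $|\mathrm{Cov}(f(\mathbf a^\dagger\mathbf z),g(\mathbf b^\dagger\mathbf z))|\le\eta$ for all 1-Lipschitz functions $f,g$ bounded by one. In particular, each output $\mathbf q_{l,i}^\dagger\mathbf z$ is nearly independent, in this pairwise sense, of all but at most $L^2/\theta^4$ of the other outputs.*

The proof is in Appendix F.

### 3.5 Computing the Representation

Lemma 2 calls for global maximization of a tensor form, which is hard in general. However, (4) shows that the residuals keep a bounded unfolding norm. This makes the following search available at every step.

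**Lemma 4.** *Fix $j\ge3$ and $B,\delta>0$. Given a symmetric tensor $\mathcal R$ of order $j$ with $\|\mathcal R\|_u\le B$, a randomized algorithm finds a unit $\mathbf v$ with $|\mathcal R[\mathbf v]|\ge\|\mathcal R\|-\delta$. It succeeds with probability $1-p$ in time $\mathrm{poly}(N)\log(2/p)$.*

The proof, in Appendix G, uses the random contraction idea of Ma, Shi and Steurer [21]. It is also related to the covering nets of [22].

**Theorem 5.** *Fix $\beta$, $k\ge3$ and $0<\varepsilon\le1$, and assume A1–A2. There is a constant $C$, depending only on these parameters, and a randomized algorithm with the following guarantee. From $T\ge CN^{2k}$ independent samples, in time polynomial in $N$ and $T$, it outputs with probability at least $0.9$ a $(k,\varepsilon)$-representation with at most $C$ bases.*

The proof is in Appendix H. As a by-product, criterion (1) can be optimized through sparse combinations of the basis vectors (Appendix I).

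**Corollary 2.** *Fix $\beta$ and $\eta>0$, and assume A1–A2. With probability at least $2/3$, in polynomial time and from polynomially many independent samples, one can find unit vectors within $\eta$ in value of the global maximum and the global minimum of (1).*

## 4 Illustrative Examples

### 4.1 Linearly Many Sources Are Needed

Let $\mathbf z=\mathbf Q\mathbf s$ with unit-variance Laplacian sources, so that $\mathcal C_4=3\sum_i\mathbf q_i^{\otimes4}$. Consider any combination of $M\le N/2$ rank-one terms $\mathbf v_m^{\otimes4}$.

The projector $\mathbf P$ onto the orthogonal complement of the $\mathbf v_m$ has trace at least $N/2$. Hence $\|\mathbf P\mathbf q_i\|^2\ge1/2$ for some $i$. At $\mathbf w=\mathbf P\mathbf q_i/\|\mathbf P\mathbf q_i\|$ the combination vanishes, while $\mathcal C_4[\mathbf w]\ge3/4$. For accuracy below $3/4$, the linear number of terms in Theorem 1 is therefore optimal in order.

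### 4.2 Light Tails Are Not Enough

Let $\mathbf z=R\,\mathbf n$, where $\mathbf n$ is standard Gaussian and $R$ is an independent bounded scalar with $\mathrm E\{R^2\}=1$ and $v=\mathrm{Var}(R^2)>0$. All projections are sub-Gaussian, and $\mathcal C_4[\mathbf w]=3v$ for every unit $\mathbf w$.

The spherical average of $(\mathbf q^\dagger\mathbf w)^4$ is $3/(N(N+2))$. Averaging (10) over the sphere, with $k\ge4$ and $\varepsilon\le v$, gives

$$\frac{3L\varepsilon}{N+2}\ge3v-\varepsilon\ge2\varepsilon.$$

Thus $L\ge2(N+2)/3$, and A2 cannot be replaced by tail bounds on the projections.

### 4.3 The Unfolding Norm Is the Right Quantity

A tensor $\sum_ic_i\mathbf q_i^{\otimes j}$ on an orthonormal basis has unfolding norm $\max_i|c_i|$. A sum of $L$ such tensors with coefficients bounded by $c$ therefore has unfolding norm at most $Lc$.

Together with Theorem 1, this gives a characterization for families of symmetric tensors of a fixed order and varying dimension. The following two properties are equivalent, with approximation measured in $\|\cdot\|$ and bounds depending on the accuracy but not on the dimension:

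- The family is approximable to any accuracy by sums over boundedly many bases with bounded coefficients.
- The family is approximable to any accuracy by tensors of bounded unfolding norm.

## 5 Conclusion

The additive cumulant structure behind ICA is not special to independent sources. Every whitened log-concave distribution has it approximately, once a single basis is replaced by a dimension-free number of bases. Through this structure, the L1-PCA criterion of such data is uniformly approximated by a contrast of a true ICA model.

Several questions remain open. The exponent six in Theorem 2 has not been optimized. The bases are not claimed to be unique. The constants in Theorem 4 come from a qualitative approximation theorem, and good explicit bounds would be useful. Finally, it would be interesting to find a comparably simple generative model that matches the laws of all projections of $\mathbf z$ with no added noise.

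## Appendix A: Proof of Lemma 1

Case 1 follows by iterating the Poincaré inequality on polynomials, a known device (see [23], and [8] for the related derivatives of tilt averages).

The inequality implies that $\Lambda$ is finite near the origin [24]. Define symmetric tensor-valued polynomials $\mathcal P_r$ by

$$e^{\mathbf t^\dagger\mathbf z-\Lambda(\mathbf t)}=\sum_{r\ge0}\frac{\mathcal P_r(\mathbf z)[\mathbf t]}{r!}.$$

Taking expectations gives $\mathrm E\{\mathcal P_r\}=0$ for $r\ge1$. Differentiating in $z_a$ gives, for symmetric $\mathcal S$,

$$\partial_a\langle\mathcal P_r,\mathcal S\rangle=r\,\langle\mathcal P_{r-1},\mathcal S(\mathbf e_a,\cdot,\dots,\cdot)\rangle.$$

Starting from $\mathcal P_0=1$, induction and the Poincaré inequality yield

$$\mathrm E\{\langle\mathcal P_r,\mathcal S\rangle^2\}\le\beta^{2r}(r!)^2\|\mathcal S\|_F^2.$$

Next, $\mathrm E\{(\mathbf w^\dagger\mathbf z)e^{\mathbf t^\dagger\mathbf z-\Lambda(\mathbf t)}\}=\mathbf w^\dagger\nabla\Lambda(\mathbf t)$. Comparing coefficients gives

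$$\langle\mathcal C_{r+1}(\mathbf w,\cdot,\dots,\cdot),\mathcal S\rangle=\mathrm E\{(\mathbf w^\dagger\mathbf z)\langle\mathcal P_r,\mathcal S\rangle\}.$$

The Cauchy–Schwarz inequality with $\mathcal S=\mathcal C_{r+1}(\mathbf w,\cdot,\dots,\cdot)$ proves A2.

Case 2 follows from case 1 and [8, Theorem 1.1].

In case 3, the cumulant tensors of $\mathbf s$ are diagonal, with unfolding norm $\max_i|\mathrm{cum}_j(s_i)|$. Applying $\mathbf A$ on every index does not increase that norm, and Gaussian noise does not affect orders $j\ge3$. ∎

## Appendix B: Proof of Lemma 3

**Partition.** Taking the trace gives $M\le FN$. Give each pair $\{m,m'\}$ the weight $(\mathbf v_m^\dagger\mathbf v_{m'})^2$. The total weight at any index is at most $F$.

Distribute the indices arbitrarily among $\lceil2F/\delta^2\rceil$ classes. If an index has weight above $\delta^2$ within its own class, move it to a class where its weight is at most $\delta^2/2$. Such a class exists by averaging. Each move lowers the total within-class weight by at least $\delta^2/2$, so the process stops after at most $MF/\delta^2$ moves.

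Now split the classes into pieces of size at most $\lceil N/2\rceil$. The number of pieces is at most

$$2F/\delta^2+1+2M/N\le3F/\delta^2,$$

because $F/\delta^2\ge9F^2\ge1+2F$.

**Orthonormalization.** For a piece with $n$ indices, let $\mathbf V$ hold its vectors as columns, and put $\mathbf H=\mathbf V^\dagger\mathbf V$. Every column of $\mathbf H-\mathbf I$ has norm at most $\delta$. Let $\mathbf P$ be the spectral projector of $\mathbf H$ on $[1/2,\infty)$. Then

$$\|(\mathbf I-\mathbf P)\mathbf e_m\|\le2\delta,\qquad\mathrm{rank}(\mathbf I-\mathbf P)\le4\delta^2n.$$

Summed over all pieces, these ranks are at most $4\delta^2M\le4N/9$, and hence at most $\lfloor N/2\rfloor$.

Process the pieces in turn. For each, choose an $N\times n$ matrix $\mathbf Y$ with $\mathbf Y^\dagger\mathbf Y=\mathbf I-\mathbf P$ whose range is orthogonal to that of $\mathbf V\mathbf P$ and to those of all earlier matrices $\mathbf Y$. There is room to do so because $n+\lfloor N/2\rfloor\le N$. Set

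$$\mathbf Q=\mathbf V\mathbf H^{-1/2}\mathbf P+\mathbf Y,$$

where the inverse is taken on the range of $\mathbf P$. Then $\mathbf Q^\dagger\mathbf Q=\mathbf I$. Since $|1-\sqrt h|\le|1-h|$ for $h\ge0$,

$$\|(\mathbf Q-\mathbf V)\mathbf e_m\|\le\|(\mathbf I-\mathbf H^{1/2})\mathbf P\mathbf e_m\|+\|\mathbf Y\mathbf e_m\|+\|\mathbf V(\mathbf I-\mathbf P)\mathbf e_m\|\le\delta+2\delta+2\delta.$$

Finally,

$$\mathbf Q\mathbf Q^\dagger=\mathbf V\mathbf H^{-1}\mathbf P\mathbf V^\dagger+\mathbf Y\mathbf Y^\dagger\preceq2\mathbf V\mathbf V^\dagger+\mathbf Y\mathbf Y^\dagger.$$

The matrices $\mathbf Y\mathbf Y^\dagger$ are mutually orthogonal projectors. Summing over the pieces gives the bound $(2F+1)\mathbf I\preceq3F\mathbf I$. ∎

## Appendix C: Proof of Theorem 2

By A2, the cumulant series of each unit projection converges for arguments of modulus below $1/\beta$. Its exponential is the moment series, which therefore converges as well. The even part of that series shows that the moment generating function is finite there. Hence

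$$\Lambda(\rho\mathbf u)=\frac{\rho^2\|\mathbf u\|^2}{2}+\sum_{j\ge3}\mathcal T_j[\mathbf u],\qquad\|\mathbf u\|\le1,$$

where $\mathcal T_j=\rho^j\mathcal C_j/j!$ and $\|\mathcal T_j\|_u\le B_j:=2^{-j}/j$. For later use, note that

$$\Lambda(\mathbf t)\le\tfrac18+\sum_{j\ge3}\frac{2^{-j}}{j}\le\tfrac15\qquad\text{for }\|\mathbf t\|\le\rho. \tag{15}$$

Apply Theorem 1 to $\mathcal T_j$ with $\varepsilon_j=\frac25\,2^{-j/2}\varepsilon$. Only finitely many orders need any basis. For a basis that serves order $j$, put $\psi_{l,i}(t)=c_{l,i}(t/\rho)^j$.

The total error is at most $\sum_{j\ge3}2\varepsilon_j<\varepsilon$. Since $B_j/\varepsilon_j=\frac52\,2^{-j/2}/(j\varepsilon)$, the number of bases is at most

$$1200\,(5/2)^6\,\varepsilon^{-6}\sum_{j\ge3}\frac{8^{-j}}{j^4}\le9\,\varepsilon^{-6}.$$

The number of nonzero terms is at most $\frac{25}4N\varepsilon^{-2}\sum_{j\ge3}2^{-j}j^{-2}\le N/\varepsilon^2$. ∎

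## Appendix D: Proof of Theorem 3

For part 1, apply Theorem 1 with step $\varepsilon/2$ to each of $\mathcal C_3,\dots,\mathcal C_k$. Add bases with zero coefficients so that $L\ge1$ depends only on $(\beta,k,\varepsilon)$.

For part 2, take the Gauss–Hermite quadrature with $k+1$ nodes. Its weights are positive and reproduce the standard Gaussian moments up to order $k$. On these fixed nodes, the weights are determined by the moments of orders $0,\dots,k$ through an invertible Vandermonde system.

Moments are polynomials in cumulants. By continuity, there is $a_k>0$ such that any numbers $\gamma_3,\dots,\gamma_k\in[-a_k,a_k]$ are the cumulants of a zero-mean, unit-variance law on these nodes.

Choose $\tau\ge1$ with $\tau^{-3}\le a_k$. Let $s_{l,i}$ have cumulant $c_{l,i}\tau^{-j_l}$ at order $j_l$, and zero cumulants at the other orders from $3$ to $k$. By independence, the cumulant tensors of (11) are exactly the sums in (10). Banach's theorem gives (12). ∎

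## Appendix E: Proof of Theorem 4

Put $\mathbf y=\mathbf W^\dagger\mathbf z$ and $a=\rho/\sqrt K$. Summing over sign patterns and using (15) gives

$$\mathrm E\{e^{a\|\mathbf y\|_1}\}\le2^Ke^{1/5}.$$

We use Bernstein's weighted approximation theorem [25]: the functions $p(t)e^{-a|t|}$, with $p$ a polynomial, are dense in $C_0(\mathbb R)$. Taking tensor products extends this to $\mathbb R^K$ with the weight $e^{-a\|\mathbf t\|_1}$. Hence there is a polynomial $p$, depending only on $(\beta,K,\eta,f)$, such that

$$|\mathrm E\{f(\mathbf y)\}-\mathrm E\{p(\mathbf y)\}|\le\eta/2.$$

Let $k=\max\{3,\deg p\}$. Since $\mathbf y$ is whitened, $\mathrm E\{p(\mathbf y)\}=\Pi(\boldsymbol\gamma)$. Here $\boldsymbol\gamma$ lists the joint cumulants of $\mathbf y$ of orders $3$ to $k$, and $\Pi$ is a polynomial determined by $p$. By A2, $\boldsymbol\gamma$ lies in a fixed compact set. Choose $\varepsilon\le1$ so that changing each entry by at most $\varepsilon$ changes $\Pi$ by at most $\eta/2$.

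Theorem 3 now fixes $\sigma^2=L\tau^2-1$. With $\boldsymbol\nu$ an independent standard Gaussian vector in $\mathbb R^K$, define

$$G(\mathbf t)=\mathrm E\{p(\mathbf t+\sqrt{-1}\,\sigma\boldsymbol\nu)\}.$$

This is a real polynomial, because the odd Gaussian moments vanish.

The formal cumulants of $\mathbf W^\dagger\mathbf x+\sqrt{-1}\,\sigma\boldsymbol\nu$ are zero at order one and the identity at order two. At higher orders they are the cumulants $\boldsymbol\gamma'$ of $\mathbf W^\dagger\mathbf x$. Thus $\mathrm E\{G(\mathbf W^\dagger\mathbf x)\}=\Pi(\boldsymbol\gamma')$, and (12) completes the proof. ∎

## Appendix F: Proof of Corollary 1

Put $y_1=\mathbf a^\dagger\mathbf z$ and $y_2=\mathbf b^\dagger\mathbf z$. By (15), $\mathrm E\{e^{\rho(|y_1|+|y_2|)/2}\}\le5$.

The functions $f(t)e^{-\rho|t|/2}$, with $f$ 1-Lipschitz and bounded by one, form a precompact subset of $C_0(\mathbb R)$. By Bernstein's theorem, there is a finite set of polynomials in which $f$ and $g$ can be replaced by some $p$ and $p'$ while changing the covariance by at most $\eta/2$. This set depends only on $(\beta,\eta)$. Take $k\ge3$ at least twice its largest degree.

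The covariance of $p(y_1)$ and $p'(y_2)$ is a polynomial in joint cumulants of order at most $k$, all of which are bounded by A1–A2. Each of its monomials contains a mixed cumulant. It is therefore at most $\eta/2$ in modulus if all mixed cumulants are at most $2\varepsilon$ and $\varepsilon$ is small enough.

At order two, the mixed cumulant is $\mathbf a^\dagger\mathbf b$, whose modulus is at most $\theta\le\varepsilon$. For $j\ge3$ and $1\le m<j$, condition (14) gives, for each basis vector $\mathbf q$,

$$|\mathbf q^\dagger\mathbf a|^m|\mathbf q^\dagger\mathbf b|^{j-m}\le\theta\big[(\mathbf q^\dagger\mathbf a)^2+(\mathbf q^\dagger\mathbf b)^2\big].$$

By (10) and Banach's theorem, the corresponding mixed cumulant is at most $\varepsilon+2L\theta\varepsilon\le2\varepsilon$ in modulus.

For the last claim, a unit vector has inner product above $\theta$ in modulus with at most $L/\theta^2$ of the basis vectors. If two basis vectors $\mathbf a,\mathbf b$ violate (14), some basis vector has such an inner product with both. When the first condition fails, that vector is $\mathbf a$ itself. For fixed $\mathbf a$, this leaves at most $L^2/\theta^4$ choices of $\mathbf b$. ∎

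## Appendix G: Proof of Lemma 4

We may assume $\|\mathcal R\|>\delta$, since otherwise any unit vector will do. Let $\mathbf w$ be a unit maximizer of $|\mathcal R[\cdot]|$, with value $\lambda=\mathcal R[\mathbf w]$.

For $\mathbf g\in\mathbb R^{N^{j-2}}$, let $\mathbf M(\mathbf g)=\sum_\alpha g_\alpha\mathbf M_\alpha$, where $\mathbf M_\alpha=\mathcal R(\alpha,\cdot,\cdot)$ and $\alpha$ ranges over the first $j-2$ indices. Put $\mathbf M_*=\mathbf M(\mathbf w^{\otimes(j-2)})$. Then

$$\mathbf M_*\mathbf w=\lambda\mathbf w,\qquad\|\mathbf M_*\|_F\le B,\qquad\sum_\alpha\mathbf M_\alpha^2=\boldsymbol\Gamma(\mathcal R)\preceq B^2\mathbf I.$$

For standard Gaussian $\mathbf g$, the matrix Gaussian series bound [26, Theorem 4.1.1] gives $\mathrm E\{\|\mathbf M(\mathbf g)\|\}\le B\ell$, where $\ell=\sqrt{2\log(2N)}$.

Write $\mathbf g=\gamma\,\mathbf w^{\otimes(j-2)}+\mathbf g^\perp$, with independent orthogonal parts. By Jensen's and Markov's inequalities, $\|\mathbf M(\mathbf g^\perp)\|\le2B\ell$ with probability at least $1/2$.

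Set $\delta'=\delta^2/(12jB)$ and $t=3B\ell/\delta'$. The independent event $\gamma\in[t,t+1]$ has probability at least $c\,(2N)^{-18B^2/\delta'^2}$, where $c>0$ is absolute. On both events,

$$\|\mathbf M(\mathbf g)/t-\mathbf M_*\|\le(B+2B\ell)/t\le\delta'.$$

Let $E$ be the span of the eigenvectors of $\mathbf M(\mathbf g)/t$ whose eigenvalues exceed $2\delta'$ in modulus. On the two events, Weyl's inequality gives $\dim E\le B^2/\delta'^2$. Moreover, $\lambda\mathbf w=\mathbf M_*\mathbf w$ is within $3\delta'$ of $E$. Hence $E$ contains a unit vector within $6\delta'/\delta=\delta/(2jB)$ of $\mathbf w$.

The form $\mathcal R[\cdot]$ is $jB$-Lipschitz on the unit ball. A $\delta/(2jB)$-net of the unit sphere of $E$ therefore contains a suitable $\mathbf v$, and this net has size independent of $N$.

Repeat the draw $\mathrm{poly}(N)\log(2/p)$ times, skip draws for which $\dim E$ exceeds the bound, and return the best vector found. ∎

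## Appendix H: Proof of Theorem 5

**Estimation.** By (15) and Hölder's inequality, every monomial in $\mathbf z$ of degree at most $k$ has variance bounded in terms of $(\beta,k)$. There are at most $kN^k$ such monomials.

Fix $\xi>0$. For $T\ge CN^{2k}$ with $C$ large enough, Chebyshev's inequality and a union bound show that all their empirical means are accurate to $\xi N^{-k/2}$, with probability at least $0.95$.

Cumulant entries are fixed polynomials in these bounded moments. For small enough $\xi$, the plug-in tensors $\widehat{\mathcal C}_j$, $3\le j\le k$, thus have Frobenius error at most $\varepsilon'=\varepsilon/4$. In particular, $\|\widehat{\mathcal C}_j\|_u\le B:=(k-1)!\,\beta^{k-1}+1$.

**Deflation.** For each $j$, start from $\mathcal R=\widehat{\mathcal C}_j$. Put $m_0=\lfloor2B^2N/\varepsilon'^2\rfloor+1$ and $\zeta=B^2/(2\varepsilon'm_0)$. Repeat the following steps.

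1. Apply Lemma 4 with bound $\sqrt2B$ and accuracy $\varepsilon'$ to obtain $\mathbf v$. If $|\mathcal R[\mathbf v]|<\varepsilon'$, stop.
2. With $\lambda,\mathbf r$ as in Section 3.1, repeatedly replace $\mathbf v$ by the normalization of $\mathbf v+h\,\mathrm{sign}(\lambda)\,\mathbf r$ until $\|\mathbf r\|\le\zeta$.
3. Subtract $\varepsilon'\,\mathrm{sign}(\lambda)\,\mathbf v^{\otimes j}$ from $\mathcal R$.

In step 2, Taylor's formula shows that $|\lambda|$ increases by at least $jh\|\mathbf r\|^2-C'h^2\|\mathbf r\|^2$, where $C'=C'(j,B)$. For a small constant $h$, this step ends after $\mathcal O(\zeta^{-2})$ updates, with $|\lambda|\ge\varepsilon'$.

After $m\le m_0$ subtractions, identity (4) gives

$$\boldsymbol\Gamma(\mathcal R)+\varepsilon'^2\sum_{n\le m}\mathbf v_n\mathbf v_n^\dagger\preceq(B^2+2m\varepsilon'\zeta)\,\mathbf I\preceq2B^2\mathbf I.$$

This justifies the bound used in step 1 at every round. Taking the trace shows that $m=m_0$ is impossible, so the loop stops earlier.

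Choose the failure probability in Lemma 4 so that all calls succeed with probability at least $0.95$. The final residual then has norm at most $2\varepsilon'$.

**Orthonormalization.** Apply Lemma 3 as in the proof of Theorem 1, with $F=2B^2/\varepsilon'^2$. This adds at most $\varepsilon'$ to the error and uses at most $1200j^2F^3$ bases. Including the estimation error, the total is at most $4\varepsilon'=\varepsilon$. ∎

## Appendix I: Proof of Corollary 2

Apply Appendix E with $f(y)=|y|$ and accuracy $\eta/4$, and compute a representation by Theorem 5. This gives a function

$$J(\mathbf w)=\Pi(\gamma_3(\mathbf w),\dots,\gamma_k(\mathbf w)),\qquad\gamma_j(\mathbf w)=\sum_{l:\,j_l=j}\sum_ic_{l,i}(\mathbf q_{l,i}^\dagger\mathbf w)^j,$$

which is within $\eta/4$ of (1) on the sphere.

Put $\|\mathbf b\|_*=\max_{l,i}|\mathbf q_{l,i}^\dagger\mathbf b|$. By (8), unit vectors satisfy $|\gamma_j(\mathbf w)-\gamma_j(\mathbf w')|\le2jL\varepsilon\|\mathbf w-\mathbf w'\|_*$. Hence there is $\theta>0$, depending only on $(\beta,\eta)$, such that $\|\mathbf w-\mathbf w'\|_*\le3\theta$ implies $|J(\mathbf w)-J(\mathbf w')|\le\eta/4$.

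Given a unit $\mathbf w$, start with $E=\{\mathbf 0\}$. While some basis vector has inner product above $\theta$ in modulus with $\mathbf w-\mathbf P_E\mathbf w$, add it to $E$. Each addition raises $\|\mathbf P_E\mathbf w\|^2$ by at least $\theta^2$, so at most $\theta^{-2}$ vectors are added.

Choose $\mathbf a$ within $\theta$ of $\mathbf P_E\mathbf w$ from a $\theta$-net of the unit ball of $E$. Choose also a unit $\mathbf u\perp E$ with $\|\mathbf u\|_*\le\theta$. Then

$$\mathbf w'=\mathbf a+\sqrt{1-\|\mathbf a\|^2}\,\mathbf u$$

is a unit vector with $\|\mathbf w-\mathbf w'\|_*\le3\theta$.

A uniformly random unit vector in $E^\perp$ fails the condition on $\mathbf u$ with probability at most $2LNe^{-(N-\theta^{-2})\theta^2/2}$. This is at most $1/2$ once $N$ exceeds a constant, and the condition can be checked. For smaller $N$, use a $\theta$-net of the whole sphere as the candidate list.

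Enumerating $E$ and $\mathbf a$ gives polynomially many candidates. Those with the largest and smallest values of $J$ are within $3\eta/4$ of the respective optima of (1). ∎
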